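# A Factor of Two: What Does It Cost When the Features of a Linear Model Arrive Late?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
**Problem definition:** A firm adds data sources to a predictive model over time, and each new source is missing from all earlier records. Training every challenger on complete records alone means relearning the model at every upgrade. With $d$ features and $T$ periods, this can cost order $d^2\log T$ in cumulative squared error. We ask how much of this cost is unavoidable.

**Methodology/results:** We assume i.i.d. records and an outcome in $[-1,1]$, with no condition on the features. Regret is measured in squared loss against the best linear model on the features available in each period. If no source is cancelled, an explicit rule without tuning parameters has regret at most $2d\log(eT/d)$ for $T\ge d$, however many arrivals occur. The rule is minimax optimal, up to an absolute constant, for every fixed arrival schedule. The constant 2 is sharp: as $T$ and then $d$ grow, the worst schedule has twice the minimax regret of having all features from the start. The proof rests on an exact time-reversal identity. The order $d\log T$ extends to logistic regression against models whose probabilities stay away from 0 and 1. The number of upgrades does matter for classification accuracy, for general nonlinear classes, and when arrivals alternate with cancellations.

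**Managerial implications:** With stationary data and a regression model that only gains sources, the learning cost can be budgeted once per feature over the model's life. Replacing sources is different: in the worst case, swapping one feature costs as much as relearning all of them.

## 1. Introduction

A model in production rarely keeps its original inputs. A lender may start with application forms, then add bureau records, bank transactions and a vendor's score. Its training data take the shape of a staircase, in which old records have few columns and recent records have many.

Digalakis, Pérignon, Saurin and Sentenac (2025) study one step of this staircase. They ask when a challenger that uses new features should replace an incumbent. Their starting point is that the historical records cannot train the challenger, which must therefore climb a learning curve of its own. Even their full-foresight oracle pays for that climb.

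Over a model's life the climb is repeated at every upgrade, and the repetition looks necessary. One new feature, if correlated with the old ones, changes every coefficient. We prove that a single feature can cost as much as learning the whole model, up to a constant factor, even when the distribution of all earlier data is known.

Our question is: *what is the least total cost of learning when the data sources arrive one after another?*

For linear models under squared loss, the expensive upgrades cannot accumulate. To leading order, all upgrades together at most double the worst-case cost of learning the final model once. To see why, read the staircase from the newest record to the oldest. Features then only disappear, so every record already read contains all the features still needed. We construct a forecaster that runs forward in time and inherits the cumulative guarantee of this backward learner.

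### 1.1. Contributions and Outline

*(i)* We determine the minimax regret of every fixed schedule of arrivals up to an absolute constant (Theorem 1). We also show that the worst-case price of lateness is asymptotically a factor of two (Theorem 2). The upper bound needs no norm bounds, feature moments or correct specification, and it allows sources to be chosen in response to the data.

*(ii)* We prove the underlying identity for models that include arbitrary, changing black-box scores as offsets (Proposition 2). This yields a guarantee for logistic regression and other generalized linear losses with bounded benchmark scores (Theorem 3). Under squared loss and a fixed schedule, logarithmically many refits per source suffice (Proposition 3).

*(iii)* We identify the limits of the result. Each cycle of additions and cancellations has its own learning cost (Theorem 4). The guarantee also fails without old records, under classification accuracy, and for general model classes (Proposition 1).

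Section 2 gives the model, Section 3 the minimax results, and Section 4 the algorithms. Section 5 concludes. All proofs are in the Electronic Companion (EC).

### 1.2. Related Literature

**Model switching.** Digalakis et al. (2025) obtain $O(T^{2/3}\sqrt{\log T})$ regret for one irreversible decision, taking the challenger's learning curve as given. We study the cost of the learning curves themselves, over any number of challengers with retraining allowed. The two regrets are different quantities, and their bound is unaffected.

**Online regression.** With all features present, Vovk (2001) and Azoury and Warmuth (2001) obtain regret of order $d\log T$. Vovk shows that the leading constant is 1, and Gaillard et al. (2019) rederive this lower bound from the van Trees inequality, which we also use. Forster and Warmuth (2002) give a distribution-free estimator with excess risk $2d/n$. The shrinkage step of our algorithm is theirs. Our passage to logistic loss adapts online gradient boosting (Beygelzimer et al. 2015).

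**Changing feature sets.** Restarting at each of $m$ arrivals, or using a general tracking method (Hazan and Seshadhri 2009), multiplies logarithmic regret by $m$. The closest earlier formulation is that of Agarwal et al. (2014), who analyze stochastic gradient descent on expanding feature sets. Their bound concerns a regularized objective and a weighted average of past comparators. Related models appear in Zhang et al. (2016), Hou et al. (2017) and, for sparse variable selection, Yang and Yao (2026). We know of no published distribution-free logarithmic bound for our benchmark that avoids the factor $m$.

**Missing covariates.** Anderson (1957) factorizes the Gaussian likelihood for staircase data. Chen and Chen (2000) correct a small-sample fit by comparing a reduced model on the small and large samples. Our algorithm chains corrections of this kind, and what is new is the exact identity for their cumulative loss. Cheng et al. (2023) and Risebrow and Berrett (2026) study optimal estimation from a fixed dataset with blockwise missing covariates, under conditions on the model and the design.

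## 2. Problem and Model Formulation

### 2.1. Defining the problem setting

Records $(X_t,Y_t)$, $t=1,\dots,T$, are drawn independently from an unknown distribution $P$ on $\mathbb R^d\times[-1,1]$. A *schedule* is a sequence of sets $A_1,\dots,A_T\subseteq\{1,\dots,d\}$, with sizes $d_t=|A_t|$.

In period $t$ the firm observes the coordinates $X_{t,A_t}$, issues a forecast $\widehat Y_t$, and then observes $Y_t$. The other coordinates of that record are never revealed. A forecast may be any function of what has been observed.

A schedule is *growing* if $A_1\subseteq\dots\subseteq A_T$. It is *fixed* if it is deterministic, and *adaptive* if $A_t$ may depend on observations before period $t$.

### 2.2. Measuring the cost of learning

The risk of a fully trained linear model on $A$ is $L(A)=\inf_w\mathbb E(Y-\langle w,X_A\rangle)^2$. The regret of a policy is

$$
R=\sum_{t=1}^T\mathbb E\big[(Y_t-\widehat Y_t)^2-L(A_t)\big].
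$$

The benchmark thus switches to a perfectly trained challenger the moment each source arrives. For a fixed schedule, $R^*$ is the infimum over policies of $\sup_P R$.

The results use two quantities:

$$
\lambda(p,N)=\sum_{n=1}^N\min\Big\{1,\frac pn\Big\},
\qquad
\Lambda=\sum_{t=1}^T\min\Big\{1,\frac{d_t}{T-t+1}\Big\}.
$$

The denominator in $\Lambda$ counts the records still to come. Always $\Lambda\le\lambda(d,T)$, and $\lambda(d,T)\le d\log(eT/d)$ for $T\ge d$. If the schedule grows and feature $j$ is available for $T_j\ge1$ periods, then also $\Lambda\le\sum_j(1+\log T_j)$.

### 2.3. Defining the value of a plan

Suppose that the firm pays $c(A_t)$ for data in period $t$ and $c_r$ for each refit. Let $L_I$ be the risk of its original model. The value of a schedule under instantaneous, free training is

$$
V^\circ=\sum_t\mathbb E\big[L_I-L(A_t)-c(A_t)\big].
$$

The actual expected value is $V=V^\circ-R-c_r\,\mathbb E[\text{number of refits}]$. A regret bound therefore limits what the firm overlooks by valuing a plan on long-run gains and data prices alone.

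## 3. Theoretical Developments

### 3.1. What does a sequence of upgrades cost?

**Theorem 1 (Minimax regret of every growing schedule).** *For every $P$ and every growing schedule, fixed or adaptive, Algorithm 1 has regret $R\le2\,\mathbb E\Lambda$. It needs no advance knowledge of $T$ or of the schedule. For every fixed growing schedule,*

$$
\Lambda/41\ \le\ R^*\ \le\ 2\Lambda .
$$

In particular, $d$ features that arrive on $d$ different dates cost at most $2d\log(eT/d)$ in total.

**Remark 1.** The guarantee is cumulative, and necessarily so. The proof of Theorem 4 shows that the last feature alone can cause regret $\lambda(d-1,N)/12$ in the $N$ periods after it arrives. This holds even if the joint law of the outcome and all other features is known.

### 3.2. How much of the cost is due to lateness?

Let $R^*_{\rm all}(d,T)$ be the minimax regret when all $d$ features are present from period 1. Let $R^*_{\rm late}(d,T)$ be the largest minimax regret among fixed growing schedules.

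**Theorem 2 (The price of lateness).** *For every $d$, $R^*_{\rm all}(d,T)/\log T\to d$ as $T\to\infty$. Moreover,*

$$
2d-O\big(\sqrt{d\log d}\big)\ \le\ \liminf_{T\to\infty}\frac{R^*_{\rm late}(d,T)}{\log T}\ \le\ \limsup_{T\to\infty}\frac{R^*_{\rm late}(d,T)}{\log T}\ \le\ 2d,
$$

*where the $O(\cdot)$ term refers to $d\to\infty$.*

In the hard instance, the firm first pays $p\log T$ to learn $p$ coefficients. Then $m\ll p$ sources arrive. Each explains about a fraction $1/m$ of the variance, shifts all $p$ coefficients, and costs about $(p/m)\log T$.

### 3.3. Does the result extend to logistic regression?

Suppose that the firm issues a score $u$ and incurs the loss $\ell(u,y)=\psi(u)-yu$.

**Theorem 3 (Generalized linear losses).** *Let $\psi$ be twice continuously differentiable, with $\psi''\le\beta$ on $\mathbb R$ and $\psi''\ge\alpha>0$ on $[-B,B]$. In period $t$, take as benchmark the best linear score on $A_t$ whose absolute value is at most $B$ almost surely. For every $P$ and every growing schedule, fixed or adaptive, Algorithm 2 has regret at most $\mathbb E\Lambda/\alpha+1$.*

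*In particular, consider log loss against logistic models with probabilities in $[\pi_0,1-\pi_0]$, where $0<\pi_0\le1/4$. The minimax regret of every fixed growing schedule lies between*

$$
\frac{\Lambda}{82}\qquad\text{and}\qquad\frac{\Lambda}{4\pi_0(1-\pi_0)}+1 .
$$

None of the logistic models has to be correctly specified. This matters because omitting features from a correct logistic model usually makes it incorrect.

### 3.4. What changes when sources are cancelled?

Now let each feature be available during one interval of periods, so that cancellations are permanent, and let $A_1\neq\emptyset$. Divide the horizon into *cycles*. A new cycle begins in period $t$ if a feature arrives at $t$ and some feature held earlier in the current cycle is absent from $A_t$.

Within cycle $i$, the feature set rises to a largest set $C_i$ and then falls. Let $p_i=|C_i|$, let $\tau_i$ be the length of the cycle, and let $N_i$ be the number of its periods with $A_t=C_i$.

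**Theorem 4 (Cost of cycles).** *For every such fixed schedule, under squared loss,*

$$
\frac1{12}\sum_i\lambda(p_i-1,N_i)\ \le\ R^*\ \le\ 4\sum_i\lambda(p_i,\tau_i).
$$

The two sides have the same order when every $p_i\ge2$ and every cycle spends at least a fixed fraction of its length at its largest set.

For example, take $p$ permanent features and $m$ further features that arrive $N$ periods apart, with $N$ large. Keeping all of them costs $O((p+m)\log T)$. Letting each replace its predecessor costs $\Theta(mp\log N)$.

### 3.5. Which ingredients are indispensable?

Call a policy *complete-case* if, according to a timetable fixed in advance, each forecast either ignores the newest source or uses only records that contain it.

**Proposition 1 (Limits).** *Let $p,m\ge1$, and let sources arrive $N$ periods apart and never be cancelled.*

1. ***Old records.*** *With $p$ initial features and $m$ later ones, every complete-case policy has worst-case regret at least $(3/4-o(1))\,mp\log T$ as $N\to\infty$.*
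2. ***The loss.*** *Take misclassification loss, with the best available linear classifier as benchmark. If $N\ge2pm^2$, some schedule with $p+m$ features and $m$ arrival dates has minimax regret at least $\sqrt{mpT}/68$.*
3. ***The model class.*** *Take squared loss and $N\ge mp$. There are $m$ nested classes, each with at most $m2^p$ predictors, for which the minimax regret against the best predictor in the current class is at least $mp/2$.*

In part 2, restarting empirical risk minimization at each arrival gives $O(\sqrt{m(p+m)T})$ by the standard VC bound. This matches the lower bound when $m\le p$. So for accuracy, which falls under the $\pm1$ gains in the regret analysis of Digalakis et al. (2025), setting old records aside is optimal in order on these schedules. For squared loss it can be worse than optimal by a factor of order $d$.

## 4. Algorithm Design

We allow each period to have an *offset* $o_t$. This is any function of $x_{A_t}$ chosen from the observations before period $t$, such as the score of a black-box model. *Specification $t$* consists of the predictors $o_t(x)+\langle w,x_{A_t}\rangle$. Specification 0 contains only the zero predictor. Theorems 1, 2 and 4 use $o_t=0$.

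### 4.1. Chained Correction (CC) Algorithm

**Algorithm 1 (CC, period $t$).**

1. Give record $t$ a provisional outcome $y$.
2. For each $s\le t$, fit specifications $s$ and $s-1$ by least squares to records $s,\dots,t$. Let $\Delta_s(y)$ be the first fitted value at record $t$ minus the second.
3. Write the affine function $\sum_{s\le t}\Delta_s(y)$ as $a_t+\kappa_ty$.
4. Forecast $\widehat Y_t=\max\{1-\kappa_t,0\}\,a_t$.

Fitted values are unique even under collinearity, and only periods in which the specification changes contribute. The first term fits the oldest model to all records. Each later term compares a challenger with its predecessor on the records that both can use.

Let $\rho_s(n)$ be the expected mean squared in-sample residual when specification $s$ is fitted to $n$ fresh records. Let $L_s$ be the infimum of the population risk over that specification.

**Proposition 2 (Time reversal).** *For every growing schedule, fixed or adaptive, and all offsets with $\mathbb E\,o_t(X_t)^2<\infty$,*

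$$
\sum_{t=1}^T\mathbb E\,(Y_t-a_t-\kappa_tY_t)^2=\sum_{t=1}^T\rho_t(T-t+1), \tag{1}
$$

*and*

$$
\sum_{t=1}^T\mathbb E\,(Y_t-\widehat Y_t)^2\le\sum_{t=1}^T\mathbb E L_t+2\,\mathbb E\Lambda . \tag{2}
$$

Term $t$ on the left of (1) uses records $1,\dots,t$, which may be incomplete. Term $t$ on the right is the error of an ordinary fit to records $t,\dots,T$, all of which contain the required features. The individual terms generally differ, but the sums are equal.

**Remark 2 (Kernel models).** Let each source be a vector in a Hilbert space with finite second moment, and add $\mu\|w\|^2$, $\mu>0$, to the mean squared error in every fit. Then (2) holds with the same penalty included in $L_t$. In $\Lambda$, the size $d_t$ becomes $\operatorname{tr}\Sigma_t(\Sigma_t+\mu)^{-1}$, where $\Sigma_t$ is the second-moment operator of $X_{A_t}$. See Section EC.2.

### 4.2. CC with Geometric Refits

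Let $\phi(n)$ be the largest power of two not exceeding $n$. For each arrival date $s$, refit in periods $s+2^l-1$, $l\ge0$. In period $t$, replace the window $s,\dots,t$ by record $t$ together with the $\phi(t-s+1)-1$ records just before the latest refit. The deployed prediction function then stays fixed between refits.

**Proposition 3 (Few refits).** *For a fixed growing schedule with $m$ arrival dates and no offsets, this rule has regret at most $4\Lambda$ and makes at most $m(1+\log_2T)$ refits. Hence*

$$
V\ \ge\ V^\circ-4\sum_j(1+\log T_j)-c_r\,m(1+\log_2T).
$$

### 4.3. Boosted Chained Correction (BCC) Algorithm

In the setting of Theorem 3, let $\tilde\psi$ be the continuously differentiable function that equals $\psi$ on $[-B,B]$ and has second derivative $\beta$ outside. Put $D_0=TB(1+|\psi'(0)|)$ and $K=\lceil(\beta/\alpha)\log(1+D_0)\rceil$. BCC maintains $K$ copies of CC on the same records.

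**Algorithm 2 (BCC, period $t$).**

1. Set $F_t^0=0$.
2. For $k=0,\dots,K-1$, give copy $k$ the offset $o_t=\tilde\psi'(F^k_t)-\alpha F^k_t$. Let $g_t^k(x)$ be its forecast when the current features are $x$, and set
$$F^{k+1}_t=F^k_t+\big(g^k_t-\tilde\psi'(F^k_t)\big)/\beta .$$
3. Issue the score $F^K_t(X_t)$.

Each $F_t^k$ is a function of $x_{A_t}$ determined by earlier records, as Proposition 2 requires.

## 5. Conclusion

For i.i.d. records with bounded outcomes and squared loss, a linear model can absorb any sequence of new sources at a total learning cost of order $d\log T$. In the worst case, lateness asymptotically doubles the leading constant.

*Managerial implications.* Charging a full learning curve to each upgrade can overstate the cost of an expansion plan by a factor proportional to the number of upgrades. Avoiding that cost requires the information in old records, although they lack the new features. Replacement needs a separate budget, because dropping one source for another can restore the full learning cost.

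*Future research.* Our results price the learning in a given plan and do not select the plan. Combining them with tests of whether each source covers its price is a natural next step. We also leave open the optimal dependence on $\pi_0$ in Theorem 3, the exact order in Theorem 4 when the largest sets are held only briefly, and the effect of drift.

---

# Electronic Companion

## EC.1. Supplement for Section 3

The upper bounds use Proposition 2, whose proof in Section EC.2 is independent of this section. For the lower bounds we draw $P$ from a prior and bound the average regret. Under squared loss we may assume that forecasts lie in $[-1,1]$. A *phase* is a maximal run of periods with the same feature set.

Let $q(s)=\cos^2(\pi s/2)\,\mathbb 1\{|s|\le1\}$. This is a continuously differentiable density with $\int q'^2/q=\pi^2$.

**Lemma EC.1 (van Trees inequality; Gill and Levit 1995).** *Let the coordinates of $\theta$ be independent, each with density $\delta^{-1}q((\cdot-c)/\delta)$. Let the data have a density that is continuously differentiable in $\theta$, with centered score and Fisher information matrix at most $\mathcal I$. Then every bounded estimator of $\langle a,\theta\rangle$ has mean squared error at least $a^\top(\mathcal I+\pi^2\delta^{-2}\mathrm{Id})^{-1}a$.*

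Indeed, integrate the estimation error against the derivative of the joint density in a direction $b$. Integration by parts gives $\langle a,b\rangle$. Cauchy–Schwarz and optimization over $b$ give the bound. In our applications the data range over a finite or bounded set and the derivatives are bounded, which justifies these steps.

### EC.1.1. Proof for Section 3.1

**Proof of Theorem 1.** The upper bound is (2) with zero offsets.

For the lower bound, order the features so that $T_1\ge T_2\ge\cdots$, and let $D=\max\{j:T_j\ge j\}$. (If no feature is ever available, there is nothing to prove.) Let $X=\varepsilon e_I$, where $I$ is uniform on $\{1,\dots,D\}$ and $\varepsilon$ is an independent fair sign. Let $Y\in\{\pm1\}$ have conditional mean $\varepsilon\theta_I$. Use the prior of Lemma EC.1 with $c=0$ and $\delta=1/2$.

For every $A$, the conditional mean $\mathbb E[Y\mid X_A]$ is linear. The regret in each period is therefore the mean squared distance of the forecast from this conditional mean.

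Records that precede the arrival of feature $j$ have a law that does not depend on $\theta_j$. Each later record has Fisher information at most $4/(3D)$ about $\theta_j$. Condition on the other parameters and on the current features. Since $I=j$ has probability $1/D$, Lemma EC.1 gives

$$
R^*\ge\sum_{j\le D}\sum_{n=1}^{T_j}\frac{1/D}{4n/(3D)+4\pi^2}
\ge\frac1{41}\sum_{n=1}^T\frac{\#\{j\le D:T_j\ge n\}}{\max\{n,D\}}.
$$

For $n\le D$, the last fraction equals 1, because $T_D\ge D$. For $n>D$, it equals $d_{T-n+1}/n$, because $T_j\le D$ for all $j>D$. The sum is thus at least $\Lambda$. ∎

### EC.1.2. Proof for Section 3.2

**Proof of Theorem 2.** Theorem 1 gives $R^*_{\rm late}\le2\lambda(d,T)$.

*All features present.* We recall the classical argument. Forecast $a_t$, without shrinkage. Here $\kappa_t$ is the leverage of record $t$ among the first $t$ records. Let $Q_t$ be the least residual sum of squares on those records, with $Q_0=0$.

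If $\kappa_t<1$, the recursive-residual formula gives

$$
Q_t-Q_{t-1}=\frac{((1-\kappa_t)Y_t-a_t)^2}{1-\kappa_t}\ge(Y_t-a_t)^2-\kappa_tY_t^2 .
$$

If $\kappa_t=1$, then $a_t=0$, and the inequality between the outer terms still holds. Now $\mathbb EQ_T\le T\,L(\{1,\dots,d\})$, and $\mathbb E\kappa_t\le\min\{1,d/t\}$ by exchangeability. Summing gives $R^*_{\rm all}\le\lambda(d,T)$.

*The hard instance.* Write $d=p+m$ and $k=m+1$. Use phases $j=0,\dots,m$, each of length at least $N=\lfloor T/k\rfloor$. The initial features are the indicators of a uniform index $I\in\{1,\dots,p\}$. Feature $Z_j$ arrives at the start of phase $j\ge1$.

Draw parameters $\theta_{j,i}$, for $0\le j\le m$ and $i\le p$, from the prior with $c=0$ and a small $\delta$. Put $Z_0=0$. Let $Z_j$ take the two values $\pm\sqrt{j/k}$, with probabilities determined by

$$
\mathbb E[Z_j\mid I,Z_1,\dots,Z_{j-1}]=Z_{j-1}-\theta_{j,I}.
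$$

Define $\eta_j=Z_j+\sum_{l=0}^j\theta_{l,I}$, and let $Y\in\{\pm1\}$ have conditional mean $\eta_m$. All these probabilities lie in $(0,1)$ when $\delta$ is small.

The sequence $\eta_j$ is a martingale. Hence $\mathbb E[Y\mid I,Z_1,\dots,Z_j]=\eta_j$, which is linear in the features of phase $j$. It also follows that the law of a phase-$j$ record involves only the parameters $\theta_{l,\cdot}$ with $l\le j$.

*Information.* A variable with values $\pm b$ and mean $\nu$ has Fisher information $1/(b^2-\nu^2)$ about $\nu$. In a phase-$j$ record with $I=i$, the parameter $\theta_{j,i}$ affects only the conditional laws of $Z_j$ and $Y$. As $\delta\to0$, its information tends uniformly to

$$
J_0=1,\qquad J_j=k+\frac{k}{k-j}\quad(1\le j\le m).
$$

Fix $\gamma>0$, and choose $\delta$ so that the information is at most $J_j+\gamma$.

Consider the $n$th period of phase $j$. Condition on $I_t=i$ and on all parameters other than $\theta_{j,i}$. Then $\widehat Y_t-\eta_j$ is the error of an estimator of $\theta_{j,i}$. The past records and the current features together carry information at most $(J_j+\gamma)(n/p+1)$. By Lemma EC.1, the regret in this period is at least

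$$
\big[(J_j+\gamma)(n/p+1)+\pi^2/\delta^2\big]^{-1}.
$$

Sum over $n$ and $j$, let $T\to\infty$, and then let $\gamma\to0$:

$$
\liminf_{T\to\infty}\frac{R^*}{\log T}\ge p\sum_{j=0}^m\frac1{J_j}=p\Big(2-\frac1k\sum_{l=1}^k\frac1l\Big).
$$

Taking $m=0$ gives the lower bound $d$ for $R^*_{\rm all}$. Taking $m=\lceil\sqrt{d\log d}\rceil$ for large $d$ gives $2d-O(\sqrt{d\log d})$. ∎

### EC.1.3. Proof for Section 3.3

**Proof of Theorem 3.** Let $\tilde\ell(u,y)=\tilde\psi(u)-yu$. This loss is $\alpha$-strongly convex and $\beta$-smooth in $u$. It satisfies $\tilde\ell\ge\ell$, with equality for $|u|\le B$.

For each set $A$, fix a linear score $f_A$ on $A$ with $|f_A(X)|\le B$ almost surely. Put

$$
R_k=\sum_t\mathbb E\big[\tilde\ell(F^k_t(X_t),Y_t)-\tilde\ell(f_{A_t}(X_t),Y_t)\big].
$$

All scores and offsets are square integrable. This follows by induction on $k$ from (2) and the Lipschitz continuity of $\tilde\psi'$.

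Abbreviate $F=F^k_t(X_t)$, $\nu=\tilde\psi'(F)$, $g=g^k_t(X_t)$, $f=f_{A_t}(X_t)$, $y=Y_t$ and $o=\nu-\alpha F$. Smoothness gives

$$
\tilde\ell\Big(F+\frac{g-\nu}{\beta},y\Big)-\tilde\ell(F,y)\le\frac{(y-g)^2-(y-\nu)^2}{2\beta}.
$$

Strong convexity gives

$$
(y-o-\alpha f)^2-(y-\nu)^2=2\alpha\Big[(\nu-y)(f-F)+\frac\alpha2(f-F)^2\Big]\le2\alpha\big[\tilde\ell(f,y)-\tilde\ell(F,y)\big].
$$

The predictor $o+\alpha f$ belongs to specification $t$ of copy $k$. So (2) yields

$$
\sum_t\mathbb E(y-g)^2\le\sum_t\mathbb E(y-o-\alpha f)^2+2\,\mathbb E\Lambda .
$$

The three displays combine to $R_{k+1}\le(1-\alpha/\beta)R_k+\mathbb E\Lambda/\beta$. Convexity gives $R_0\le D_0$. Hence $R_K\le\mathbb E\Lambda/\alpha+1$. Since $\tilde\ell\ge\ell$ and the scores $f_A$ were arbitrary, the first claim follows.

Log loss with $y\in\{\pm1\}$ corresponds to $\psi(u)=\log(2\cosh u)$. Here $\beta=1$ and $\alpha=4\pi_0(1-\pi_0)$.

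For the lower bound, use the instance in the proof of Theorem 1. In every period its conditional law is logistic, with probabilities in $[1/4,3/4]$. By Pinsker's inequality, the excess log loss is at least half the squared error of the forecast mean. The regret is therefore at least $\Lambda/82$. ∎

### EC.1.4. Proof for Section 3.4

**Proof of Theorem 4.** *Upper bound.* Restart CC at the beginning of each cycle, and run it until the first cancellation. By Theorem 1, this part of cycle $i$ costs at most $2\lambda(p_i,\tau_i)$.

In the $n$th period of the remaining part, the last $n$ records contain all current features. Apply CC with this single window, which is the Forster–Warmuth estimator. By exchangeability, its expected squared in-sample residual is at most $L(A_t)$ and its expected leverage is at most $\min\{1,p_i/n\}$. Inequality (EC.3) below bounds the regret of that period by $2\min\{1,p_i/n\}$. This part also costs at most $2\lambda(p_i,\tau_i)$.

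*The hard instance.* Call the periods of cycle $i$ with $A_t=C_i$ its *peak*. Choose a feature $z_i\in C_i$ that first becomes available when the peak begins, and put $D_i=C_i\setminus\{z_i\}$.

Let $Y$ be a fair sign. Given $Y$, draw independent signals $S_i$ with density $q(s)(1+Ys)$, so that $\mathbb E[Y\mid S_i]=S_i$. Let all features other than the $z_i$ be independent $\mathcal N(0,M^2)$ variables, independent of the outcome and the signals. Define recursively

$$
X_{z_i}=S_i+\langle\theta_i,X_{D_i}\rangle .
$$

The coordinates of the vectors $\theta_i$ follow the prior with $c=2$ and $\delta=1$, so none of them is zero. We let $M\to\infty$ with the schedule fixed.

*Signals are visible only at their peaks.* Given the parameters, $X=MG+b$. Here $G$ is a centered Gaussian vector independent of the outcome and the signals, and $b$ is a bounded function of the signals.

We claim that $G_A$ is nondegenerate for every proper subset $A$ of $C_i$, and argue by induction on $i$. For $i\ge2$, the features of $C_i$ that arrived before cycle $i$ form a proper subset of $C_{i-1}$, because cancellations are permanent. All other features of $D_i$ are new independent Gaussians. Thus $G_{D_i}$ is nondegenerate. The coordinates of $G_{C_i}$ then satisfy exactly one linear relation, and it involves all of them. This proves the claim.

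Consequently, for $A\subsetneq C_i$, the total variation distance between the laws of $(X_A,S_i,Y)$ and $(MG_A,S_i,Y)$ tends to zero. Losses are bounded, so replacing the first law by the second in finitely many records changes the average regret by $o(1)$.

Outside the peaks, every forecast therefore has risk at least $1-o(1)$, while $L(A_t)\le1$. These periods contribute at least $-o(1)$.

*Regret at a peak.* In the records of peak $i$, make the replacement with $A=D_i$. The signal $S_i$ is linear in $X_{C_i}$, so $L(C_i)\le\mathbb E(Y-S_i)^2$. The regret in the $n$th period of the peak is then at least $\mathbb E(\widehat Y_t-S_{t,i})^2-o(1)$.

Let $x_1,\dots,x_n$ be the values of $X_{D_i}$ in the peak so far. Condition on them, on all records before the peak, and on the other parameters. These are jointly independent of $\theta_i$. Since $S_{t,i}=X_{t,z_i}-\langle\theta_i,x_n\rangle$, forecasting $S_{t,i}$ amounts to estimating $\langle\theta_i,x_n\rangle$.

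Each pair $(X_{z_i},Y)$ comes from a location family with Fisher information

$$
\pi^2+\int_{-1}^1\frac{q(s)}{1-s^2}\,ds\le\pi^2+2<12,
$$

where we used $q(s)\le1-s^2$. Put $W=\sum_{u\le n}x_ux_u^\top$. Even if the current outcome is also revealed, Lemma EC.1 bounds the estimation error below by $x_n^\top(12W+\pi^2\mathrm{Id})^{-1}x_n$. By exchangeability, the expectation of this bound is

$$
\frac1n\,\mathbb E\operatorname{tr}\big[W(12W+\pi^2\mathrm{Id})^{-1}\big]\ \longrightarrow\ \frac{\min\{n,p_i-1\}}{12n}\qquad(M\to\infty).
$$

Summing over $n\le N_i$ and over $i$ completes the proof. With a single cycle, the joint law of $Y$ and the features other than $z_1$ has no unknown parameter, which justifies Remark 1. ∎

### EC.1.5. Proof for Section 3.5

**Proof of Proposition 1.** Throughout, $I$ is uniform on $\{1,\dots,p\}$, and its indicators are available from period 1. Feature $Z_j$ arrives at the start of phase $j$. Part 1 has phases $0,\dots,m$, and parts 2 and 3 have phases $1,\dots,m$, each of length $N$.

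*Part 1.* Let the $Z_j$ be independent fair signs. Let $Y\in\{\pm1\}$ have conditional mean $\theta_I+\sum_jZ_j/(4m)$, and use the prior with $c=0$ and $\delta=1/4$. The conditional mean is linear in every phase.

Consider the $n$th period of phase $j\ge1$. A forecast that ignores $Z_j$ has regret at least $1/(16m^2)$. A forecast that uses only records containing $Z_j$ has regret at least $[4n/(3p)+16\pi^2]^{-1}$, by Lemma EC.1. The smaller of the two bounds sums over $n\le N$ to $(3/4-o(1))\,p\log N$. There are $m$ such phases.

*Part 2.* Put $\epsilon=\sqrt{p/(32N)}\le1/(8m)$. Draw independent fair signs $\sigma_{j,i}$ as parameters, and define

$$
e_j(0)=2\epsilon\sigma_{j,I},\qquad e_j(\pm1)=\pm2\epsilon-\epsilon\sigma_{j,I}.
$$

Let $Y$ be a fair sign independent of $I$. Generate the features in stages $j=1,\dots,m$, with each record initially *open*:

- A closed record has $Z_j=2Y$ and stays closed.
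- An open record has $Z_j=z\in\{-1,0,1\}$ with probability $(1+Ye_j(z))/3$. It then stays open with probability $(1-3\epsilon)/(1+Ye_j(z))$.

The probability of drawing $z$ and staying open is $(1-3\epsilon)/3$, whatever $Y$ and $\sigma$ are. So a record is open at stage $j$ with probability $(1-3\epsilon)^{j-1}\ge1/2$. On that event, $Y$ is fair given $I$ and the earlier features, and its conditional mean after $Z_j$ is observed is $e_j(Z_j)$. The Bayes rule in phase $j$ is therefore the linear classifier $\operatorname{sign}(Z_j+\sigma_{j,I}/2)$.

Flipping $\sigma_{j,i}$ does not affect the law of earlier phases. For one phase-$j$ record, the chi-square bound shows that the resulting Kullback–Leibler divergence is at most

$$
\frac1p\cdot\frac{(16+4+4)\epsilon^2}{3(1-3\epsilon)}\le\frac{16\epsilon^2}{p}.
$$

Over $N$ records the divergence is at most $1/2$, so the total variation distance is at most $1/2$.

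The event $Z_j=0$ has probability at least $1/6$, and the law of the current features on it does not depend on $\sigma$. On this event, the forecast thus differs from $\sigma_{j,I}$ with probability at least $1/4$. Each such difference costs $2\epsilon$. The regret is at least $T\epsilon/12\ge\sqrt{mpT}/68$.

*Part 3.* Let $U$ be uniform on $\{1,\dots,m\}$ and observed from the start. Let $Y$ be a fair sign, with $U$, $I$ and $Y$ independent. Draw fair signs $\sigma_{j,i}$ as parameters. Set $Z_j=Y$ if $U<j$, $Z_j=\sigma_{j,I}Y$ if $U=j$, and $Z_j=0$ if $U>j$.

For $s\in\{\pm1\}^p$, let $f_{l,s}$ equal $s_IZ_l$ when $U=l$ and $Z_l$ otherwise. The class of phase $j$ consists of all $f_{l,s}$ with $l\le j$, and it contains the conditional mean.

At the first occurrence of $(U,I)=(j,i)$ in phase $j$, the outcome is a fair sign given everything observed. The conditional mean under the true parameters predicts it exactly. Each such occurrence therefore costs at least 1. Their expected number is at least $mp\,(1-e^{-N/(mp)})\ge mp/2$. ∎

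## EC.2. Supplement for Section 4

**Proof of Proposition 2.** Fix $t$, and let $W_s=\{s,\dots,t\}$.

*One correction.* For a window $W$, let $H_s^W$ be the orthogonal projection in $\mathbb R^W$ onto the span of the feature columns in $A_s$. Let

$$
u_s^W=(\mathrm{Id}-H^W_s)\big(Y_i-o_s(X_i)\big)_{i\in W}
$$

be the least-squares residual vector, with $H_0^W=0$ and $o_0=0$. Define $r^0=(Y_i)_{i\in W_1}$ and

$$
r^s=r^{s-1}|_{W_s}+u_s^{W_s}-u_{s-1}^{W_s},\qquad s=1,\dots,t.
$$

The single coordinate of $r^t$ is $Y_t-\sum_s\Delta_s(Y_t)=Y_t-a_t-\kappa_tY_t$.

By induction, $r^s$ differs from $(Y_i-o_s(X_i))_{i\in W_s}$ by a combination of the columns in $A_s$. Therefore

$$
e=r^{s-1}|_{W_s}-u^{W_s}_{s-1}=r^s-u_s^{W_s}
$$

is a combination of the columns in $A_{s-1}$. Since $A_{s-1}\subseteq A_s$, the vector $e$ is orthogonal to both residual vectors. Two applications of Pythagoras' theorem give

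$$
\|r^s\|^2=\big\|r^{s-1}|_{W_s}\big\|^2+\|u^{W_s}_s\|^2-\|u^{W_s}_{s-1}\|^2 .
$$

*Exchangeability.* Specifications $1,\dots,s$ depend only on records before $s$, and each of the windows $W_1,\dots,W_s$ contains $W_s$. Permuting the records in $W_s$ therefore permutes the coordinates of $r^s$ in the same way. These coordinates have a common second moment $m_s$, and $m_0=\mathbb EY^2=\rho_0(n)$ for every $n$.

The records in $W_s$ are independent of specifications $s-1$ and $s$. Divide the last display by $|W_s|=t-s+1$, take expectations, and sum over $s$:

$$
\mathbb E(Y_t-a_t-\kappa_tY_t)^2=\mathbb EY^2+\sum_{s=1}^t\big[\rho_s(t-s+1)-\rho_{s-1}(t-s+1)\big]. \tag{EC.1}
$$

All terms are finite because the offsets are square integrable.

*Reversal.* Let $g_s(n)$ be any array in which $g_0(n)=g_0$ does not depend on $n$. Group the terms by $n=t-s+1$ and telescope in $s$:

$$
\sum_{t=1}^T\Big\{g_0+\sum_{s=1}^t\big[g_s(t-s+1)-g_{s-1}(t-s+1)\big]\Big\}
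=\sum_{n=1}^Tg_{T-n+1}(n). \tag{EC.2}
$$

With $g=\rho$, this proves (1).

*Leverage.* The coefficient of the provisional outcome is

$$
\kappa_t=\sum_{s\le t}\big(H_s^{W_s}-H_{s-1}^{W_s}\big)_{tt}.
$$

Each difference is an orthogonal projection, so $\kappa_t\ge0$.

Let $h_s(n)$ be the expected rank of the columns in $A_s$ on $n$ fresh records, divided by $n$. By exchangeability, it is the expected value of each diagonal entry of the corresponding projection. Also $h_0=0$ and $h_s(n)\le\mathbb E\min\{1,d_s/n\}$. Applying (EC.2) with $g=h$ gives $\sum_t\mathbb E\kappa_t\le\mathbb E\Lambda$.

*Removing the provisional outcome.* For $|y|\le1$, $\kappa\ge0$ and $a\in\mathbb R$,

$$
\big(y-\max\{1-\kappa,0\}\,a\big)^2\le(y-a-\kappa y)^2+2\kappa. \tag{EC.3}
$$

If $\kappa\le1$, the difference of the two squares is $(2\kappa-\kappa^2)(y^2-a^2)\le2\kappa$. If $\kappa>1$, the left side is $y^2\le2\kappa$.

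Finally, $\rho_t(n)\le\mathbb EL_t$, because an expected minimum is at most the infimum of the expectations. Summing (EC.3) and using (1) proves (2). ∎

**Proof of Remark 2.** Let $\mathcal H$ be the direct sum of the source spaces. Replace $\mathbb R^W$ by $\mathbb R^W\oplus\mathcal H$, with squared norm $\|v\|^2/|W|+\mu\|w\|^2$. Replace the column span by the closed subspace

$$
\big\{\big((\langle w,X_i\rangle)_{i\in W},\,w\big): w\text{ supported on }A_s\big\}.
$$

The ridge fit is the projection of $\big((Y_i-o_s(X_i))_{i\in W},\,0\big)$ onto this subspace, and these subspaces are nested.

Let restriction to a smaller window leave the second component unchanged. By exchangeability, restriction preserves the expected squared norm of $r^s$. The preceding proof thus gives (EC.1) with "$\le$" in place of equality, where $\rho_s$ is now the expected penalized minimum.

Nestedness again gives $\kappa_t\ge0$. The leverages in a window are at most 1 and sum to $\operatorname{tr}\widehat\Sigma_s(\widehat\Sigma_s+\mu)^{-1}$, where $\widehat\Sigma_s$ is the empirical second-moment operator. By concavity, the expectation of this sum given $A_s$ is at most $\operatorname{tr}\Sigma_s(\Sigma_s+\mu)^{-1}$. The remaining steps are unchanged. ∎

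**Proof of Proposition 3.** Let $\tau\le t$ be the latest refit date. For every arrival date $s\le t$, we have $s\le\tau$ and $\phi(t-s+1)=\phi(\tau-s+1)$. The window attached to $s$ therefore consists of records from period $s$ onward, all of which contain $A_s$.

These windows are deterministic and nested, and they all contain record $t$. The derivations of (EC.1) and of the expected leverage therefore apply, with window sizes $\phi(t-s+1)$. Periods $s$ without an arrival contribute zero.

Apply (EC.2) to the arrays $\rho_s(\phi(n))$ and $h_s(\phi(n))$. The first is at most $L(A_s)$. The second is at most $2\min\{1,d_s/n\}$, because $\phi(n)>n/2$. Inequality (EC.3) then gives $R\le4\Lambda$. Each arrival date generates at most $1+\log_2T$ refits, and the bound on $V$ follows from Section 2.3. ∎
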